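# A Short Proof of the Implicit Bias of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On diagonal linear networks, Sharpness-Aware Minimization (SAM) selects the interpolator that gradient flow would select from a rescaled initialization. This is the main theorem of Andriushchenko and Flammarion (2022). We give a short proof which treats $1$-SAM and $n$-SAM at once and needs no closed form for the trajectory. The ratio of the two weight vectors certifies optimality, and their geometric mean is the effective initialization. A sign argument then shows that $1$-SAM shrinks the initialization, for a range of inner step sizes containing the original one. Finally, one Lyapunov identity settles two points that the original proof takes for granted: the integral in the theorem is finite, and the $O(\rho^2)$ remainder is uniform over infinite time.

## 1. Introduction

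SAM (Foret et al., 2021) evaluates each gradient after an ascent step of size $\rho$. It tends to generalize better when the ascent step uses a small number $m$ of examples. Andriushchenko and Flammarion (2022), henceforth AF, explained this for diagonal linear networks. They showed that SAM minimizes a hyperbolic entropy whose scale is reduced relative to gradient flow, and that the exponent of the reduction is typically $n$ times larger for $m=1$ than for $m=n$. This is their Theorem 1, made formal in their Theorems 4 and 5.

Their proof integrates the dynamics, writes the predictor as a function of the integrated residual, and inverts this function to recover the potential. The integration and the expansion in $\rho$ are carried out separately for each algorithm. We show that most of this work can be avoided. Our contributions are the following:

- We derive the theorem for all $m$ from one pair of equations for the logarithms of the weights.
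- We replace the estimate of a cubic term in the analysis of $1$-SAM by a sign check, which gives a stronger conclusion.
- We justify the passage to infinite time, and show that the assumption of global convergence holds automatically for small $\rho$.

## 2. Background on SAM

**Related work.** Woodworth et al. (2020) identified the implicit bias of gradient flow on diagonal networks. Like AF, we use their optimality certificate: the gradient of the potential lies in the span of the data. Pesme et al. (2021) introduced a time-varying scale for stochastic gradient flow and related it to the integral of the loss.

The idea of reading the scale from a product of weights, the *balancedness*, is also known. It appears in Even et al. (2023) for discrete (S)GD and in Papazov et al. (2024) for momentum. These two works are the closest to our argument, although they proceed through mirror descent with varying potentials. Li et al. (2024) compute the drift of balancedness under SAM for scale-invariant problems. Our Lyapunov function is the usual relative entropy for squared parametrizations (see, e.g., Chou et al., 2022).

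Later studies of SAM on diagonal networks concern random perturbations (Clara et al., 2025) or classification (Moon et al., 2026). We know of no earlier proof of the theorem of AF other than their own.

**Diagonal linear networks.** Products, quotients, functions and inequalities of vectors are coordinatewise. Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and assume that $X\beta=y$ has a solution. We call any solution an *interpolator*. The weights $w=(u,v)\in\mathbb R^{2d}$, written $(w_+,w_-)$ by AF, define the predictor $\beta=u^2-v^2$ and the loss
$$L(w)=\frac1{4n}\|X\beta-y\|^2 .$$
For $a\in\mathbb R^d_{>0}$, the hyperbolic entropy is $\phi_a(\beta)=\sum_j a_j^2\,q(\beta_j/a_j^2)$, where $q(z)=\int_0^z\operatorname{arcsinh}(\tau/2)\,d\tau$. It is strictly convex, and
$$\nabla\phi_a(\beta)=\operatorname{arcsinh}\frac{\beta}{2a^2}.\tag{1}$$

**The SAM flow.** Partition the examples into batches $S$ of size $m$, and write $\mathbb E$ for the average over the batches. Let $L_S(w)=\frac1{4m}\|X_S\beta-y_S\|^2$, so that $L=\mathbb E L_S$. For $\rho\ge0$ we consider
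$$\dot w=-\mathbb E\,\nabla L_S\big(w+\rho\nabla L_S(w)\big),\qquad u(0)=v(0)=\alpha\in\mathbb R^d_{>0}.\tag{2}$$
The cases $m=1$ and $m=n$ are the full-batch $1$-SAM and $n$-SAM flows of AF. Suppressing the index $S$, we set
$$g=\frac1mX_S^\top(X_S\beta-y_S),\qquad H=\frac1mX_S^\top X_S .$$
Then $\nabla L_S(w)=(gu,-gv)$. For every interpolator $\beta_*$ we have $g=H(\beta-\beta_*)$ and $\langle g,\beta-\beta_*\rangle=4L_S$. In particular, $\|g\|^2\le4\|H\|L_S$.

## 3. Understanding the Implicit Bias of SAM

In this section we state the theorem, prove it, and compare the proof with the original one.

### 3.1 Implicit Bias of $1$-SAM and $n$-SAM

We say that the flow *converges globally* if $w(t)$ tends to a zero $w_\infty$ of $L$. For $m\in\{1,n\}$ it is enough that $\beta(t)$ tends to an interpolator (App. A).

**Theorem 1.** *Assume that the flow (2) converges globally. Let*
$$\alpha_{m\text{-SAM}}=\sqrt{u_\infty v_\infty},\qquad \Delta=\int_0^\infty\mathbb E[g^2]\,dt .$$
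*Then $\alpha_{m\text{-SAM}}>0$, the vector $\Delta\ge0$ is finite, and the following hold.*

**(a)** *The limit $\beta_\infty$ is the unique minimizer of $\phi_{\alpha_{m\text{-SAM}}}$ subject to $X\beta=y$.*

**(b)** *We have $\alpha_{m\text{-SAM}}=\alpha\,e^{-\rho\Delta+O(\rho^2)}$ as $\rho\to0$, with a constant depending only on $X,y,\alpha$.*

**(c)** *Let $m=1$. If $\|x_i\|\le R$ for all $i$, $\|\beta(t)\|\le B$ for all $t$, and $\rho R^2B\le1$, then*
$$\alpha_{1\text{-SAM}}\le\alpha\,e^{-\rho\Delta}\le\alpha .$$

**(d)** *If $\|XX^\top/d-I\|_{op}\le\varepsilon$, then*
$$(1-\varepsilon)\frac{4d}{m}\int_0^\infty L\,dt\;\le\;\|\Delta\|_1\;\le\;(1+\varepsilon)\frac{4d}{m}\int_0^\infty L\,dt .$$

We make several remarks:

- With $r=X\beta-y$, the two extreme cases are the integrals found by AF:
$$\Delta_{1\text{-SAM}}=\frac1n\int_0^\infty\sum_ix_i^2r_i^2\,dt,\qquad\Delta_{n\text{-SAM}}=\frac1{n^2}\int_0^\infty(X^\top r)^2\,dt .$$
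AF print additional factors $8$ and $2$ in front of them, and omit the $4$ in (d). These are normalization slips, which we explain in App. C.
- AF obtain $\alpha_{1\text{-SAM}}\le\alpha$ for $\rho\le1/\big(4R^2\sqrt{B(B+\|\beta_*\|)}\big)$. This range is contained in that of (c).
- Part (d) makes precise their estimate of the typical size of $\Delta$. Let $X$ have independent standard Gaussian entries and $n\le d$. With probability at least $1-2e^{-\tau^2/2}$, all its singular values are within $\sqrt n+\tau$ of $\sqrt d$ (Davidson and Szarek, 2001, Theorem II.13). On this event (d) applies with $\varepsilon=3(\sqrt n+\tau)/\sqrt d$, provided $\sqrt n+\tau\le\sqrt d$.

### 3.2 Proof of Theorem 1

**The ascent step.** The ascent step on a batch sends $(u,v)$ to $\big((1+\rho g)u,\,(1-\rho g)v\big)$. Let $\hat g$ be the value of $g$ at this point. The flow is $\dot u=-u\,\mathbb E[\hat g(1+\rho g)]$ and $\dot v=v\,\mathbb E[\hat g(1-\rho g)]$. Hence the weights stay positive, and
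$$\frac{d}{dt}\log u=-\mathbb E\hat g-\rho\,\mathbb E[g\hat g],\qquad\frac{d}{dt}\log v=+\mathbb E\hat g-\rho\,\mathbb E[g\hat g].\tag{3}$$
The ascent step adds $\rho Dg$ to the predictor, where $D=(2+\rho g)u^2+(2-\rho g)v^2$. Therefore
$$\hat g=g+\rho H(Dg).\tag{4}$$
On bounded sets of $(w,\rho)$, the vectors $g$, $H(Dg)$ and $\hat g$ are thus all $O(\sqrt L)$.

**The product gives (b).** Let $a=\sqrt{uv}$. Adding the two equations in (3) and using (4),
$$\frac d{dt}\log a=-\rho\,\mathbb E[g\hat g]=-\rho\,\mathbb E[g^2]-\rho^2\,\mathbb E[g\,H(Dg)].\tag{5}$$
Both averages on the right are $O(L)$. Lemma 2 below shows that $\int_0^\infty L\,dt$ is finite. So $\Delta$ is finite and $a(t)$ has a positive limit. The same lemma bounds $\|w\|$ and $\int_0^\infty L\,dt$ uniformly for small $\rho$. Integrating (5) from $a(0)=\alpha$ gives (b).

**The ratio gives (a).** By (1), at every time,
$$\nabla\phi_a(\beta)=\operatorname{arcsinh}\frac{u^2-v^2}{2uv}=\log\frac uv .\tag{6}$$
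This vector starts at $0$, and by (3) its derivative is $-2\mathbb E\hat g$. It therefore stays in the row space of $X$, and so does its limit $\nabla\phi_{\alpha_{m\text{-SAM}}}(\beta_\infty)$. The limit is then orthogonal to $\beta_*-\beta_\infty$ for every interpolator $\beta_*$. Strict convexity gives (a).

**The sign of $D$ gives (c).** For $S=\{i\}$ we have $g=r_ix_i$ and $H=x_ix_i^\top$, so
$$g\,H(Dg)=\langle x_i^2,D\rangle\,g^2 .\tag{7}$$
Since $r_i=\langle x_i,\beta-\beta_\infty\rangle$, we have $\rho\|g\|_\infty\le2\rho R^2B\le2$. Thus $D\ge0$, and the last term of (5) can be dropped to obtain an upper bound. Integrating gives (c).

**The Gram matrix gives (d).** We have $\|g^2\|_1=m^{-2}\,r_S^\top X_SX_S^\top r_S$ and $\|r_S\|^2=4mL_S$. As a principal submatrix of $XX^\top$, the matrix $X_SX_S^\top$ has its eigenvalues in $[(1-\varepsilon)d,(1+\varepsilon)d]$. Averaging over $S$ and integrating gives (d). ∎

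### 3.3 Comparison with the Original Proof

Three steps of the original argument are no longer needed.

- **Solving for the predictor.** Identity (6) holds at every positive $w$, whatever the dynamics. It replaces the closed form for $\beta(t)$ and its inversion. It also removes the explicit Lagrange multiplier, an improper integral of residuals whose convergence would need its own justification.
- **Expanding the perturbed residual for each algorithm.** The single identity (4) serves for all $m$.
- **Bounding a cubic term for $1$-SAM.** AF separate the first and second orders in $\rho$ and estimate the second. Kept together in $D$, they have a visible sign.

Lemma 2 has no counterpart in AF. Their argument needs it as well, since it integrates a pointwise error over $[0,\infty)$.

## 4. Understanding the Long-Time Behavior of SAM

It remains to bound the integral of the loss. The proof uses only (3) and (4).

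**Lemma 2.**

*(i) For any $\rho\ge0$, if the flow converges globally, then $\int_0^\infty L\,dt<\infty$.*

*(ii) There are $\rho_0,C>0$, depending only on $X,y,\alpha$, such that for $\rho\le\rho_0$ the flow exists for all time, $\sup_t\|w(t)\|\le C$, and $\int_0^\infty L\,dt\le C$.*

*Proof.* Let $w_*$ be a zero of $L$ with predictor $\beta_*$, and write $s=u^2+v^2$ and $s_*=u_*^2+v_*^2$. On the positive orthant, the function
$$K(w)=\sum_{k=1}^{2d}\big(w_k^2-w_{*,k}^2\log w_k^2\big)$$
is bounded below and has bounded sublevel sets. By (3), then (4) and $H(\beta-\beta_*)=g$,
$$
\begin{aligned}
\dot K&=-2\,\mathbb E\langle\beta-\beta_*,\hat g\rangle-2\rho\,\mathbb E\langle s-s_*,g\hat g\rangle\\
&=-8L-2\rho\,\mathbb E\big[\langle D,g^2\rangle+\langle s-s_*,g\hat g\rangle\big].
\end{aligned}\tag{8}
$$

(i) Take $w_*=w_\infty$. Since $g\to0$, eventually $D\ge0$. Since $s\to s_*$, the second term in brackets is $o(L)$. So eventually $\dot K\le-4L$, and $L$ is integrable because $K$ is bounded below.

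(ii) Fix $w_*$ independently of $\rho$. On the bounded set $\{K\le K(w(0))+1\}$, the bracket in (8) is $O(L)$ uniformly in $\rho\le1$. For small enough $\rho_0$, we thus have $\dot K\le-4L$ on this set whenever $\rho\le\rho_0$. The flow never leaves the set, so it exists for all time, and $4\int_0^\infty L\,dt\le K(w(0))-\inf K$. ∎

As a by-product, the hypothesis of Theorem 1 can be removed for small $\rho$.

**Corollary 3.** *For $\rho\le\rho_0$, the flow converges globally.*

*Proof.* The trajectory is bounded, so $t\mapsto L(w(t))$ is Lipschitz. Being integrable, it tends to $0$. By (5), $a(t)$ has a limit $a_\infty>0$. Every limit point of $\beta(t)$ is an interpolator, and by the argument following (6) it is the unique one minimizing $\phi_{a_\infty}$. Hence $\beta(t)$ converges. So does $w(t)$, because
$$2u^2=\sqrt{\beta^2+4a^4}+\beta,\qquad2v^2=\sqrt{\beta^2+4a^4}-\beta.\tag{9}$$
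∎

## 5. Conclusions

The implicit bias of SAM on diagonal linear networks follows from the sum and the difference of the two equations in (3). The difference shows that SAM preserves the optimality condition of gradient flow. The sum shows how the ascent step changes the scale of the potential. The same equations control the integral of the loss and give convergence for small $\rho$. We have not addressed the separate results of AF on convergence rates of stochastic SAM.

# Appendix

**Organization of the appendix.** The proof of Theorem 1 is complete above. We add three complements:

- App. A: the two readings of global convergence agree.
- App. B: a strict ordering of the effective scales.
- App. C: the numerical constants in AF.

## A. Convergence of the Predictor and of the Weights

**Lemma 4.** *Let $m\in\{1,n\}$ and $\rho\ge0$. If $\beta(t)$ tends to an interpolator as $t\to\infty$, then $w(t)$ converges.*

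*Proof.* By (9) it suffices that $a(t)$ converges in $[0,\infty)^d$. By (5), this holds if $\rho=0$, or if the positive part of $-\mathbb E[g\hat g]$ is integrable. Let $\rho>0$, and note that $g\to0$.

For $m=1$, eventually $D\ge0$, and then $g\hat g\ge0$ by (4) and (7).

For $m=n$, put $z=\rho Dg$ and $h=\rho^2g^2\beta$. Then $\hat g=g+Hz$ and $z+h=2\rho g(s+\rho g\beta)$. From (3) we get $\dot L=-\langle\hat g,\,g(s+\rho g\beta)\rangle$. Since $H$ is positive semidefinite,
$$2\rho\dot L=-\langle g+Hz,\,z+h\rangle\le-2\rho\langle g^2,s+\rho g\beta\rangle+\tfrac12\langle Hh,h\rangle-\tfrac12\langle Hz,z\rangle .$$
As $s\ge|\beta|$, the first term on the right is eventually at most $-\rho\langle g^2,|\beta|\rangle$. The second is $o(\langle g^2,|\beta|\rangle)$. So eventually $\langle Hz,z\rangle\le-4\rho\dot L$, and $\|\hat g-g\|^2\le\|H\|\langle Hz,z\rangle$ is integrable. We conclude using $-g\hat g\le(\hat g-g)^2/4$. ∎

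## B. Comparing the Scales of $1$-SAM and $n$-SAM

AF observe that the integrands of $\Delta_{1\text{-SAM}}$ and $\Delta_{n\text{-SAM}}$ are ordered at any fixed $w$. The two algorithms follow different trajectories, but for small $\rho$ this does not affect the comparison.

**Proposition 5.** *Fix $j$, and suppose that the numbers $y_ix_{ij}$, $1\le i\le n$, are not all equal and have a nonzero sum. Then for all sufficiently small $\rho>0$,*
$$\alpha_{1\text{-SAM},j}<\alpha_{n\text{-SAM},j}<\alpha_j .$$

For Gaussian data with $n\ge2$ and $y=X\beta_*$, where $\beta_*\ne0$ is fixed, the hypothesis holds almost surely for every $j$.

*Proof.* Write $w_\rho$ for the flow. In the proof of Lemma 2(ii), take $w_*$ to be the limit of the gradient flow $w_0(t)$. It exists by Corollary 3, is positive, and minimizes $K$. For small $\rho$,
$$4\int_T^\infty L(w_\rho)\,dt\le K(w_\rho(T))-K(w_*).$$
As $\rho\to0$, $w_\rho\to w_0$ uniformly on $[0,T]$. So the right side tends to $0$ when $\rho\to0$ and then $T\to\infty$. It follows that $\Delta$ tends to $\Delta^0=\int_0^\infty\mathbb E[g^2]\,dt$, computed along $w_0$.

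The vector $g$ for $m=n$ is the average of the vectors $g$ for $m=1$. Jensen's inequality gives $\Delta^0_{1\text{-SAM}}\ge\Delta^0_{n\text{-SAM}}\ge0$. In coordinate $j$ both inequalities are strict, because they are strict for the continuous integrands at $t=0$, where the per-example vectors are $-y_ix_i$. Now apply Theorem 1(b). ∎

## C. The Numerical Constants

Theorems 4 and 5 of AF have the exponents $-2\rho\Delta_{n\text{-SAM}}$ and $-8\rho\Delta_{1\text{-SAM}}$. The differences from Theorem 1 arise as follows.

- In both proofs, the exponent computed for $\alpha^2$ is assigned to $\alpha$. This gives a factor $2$.
- For $1$-SAM, their ascent step differentiates $r_i^2$, whereas their descent step differentiates $r_i^2/4$. This is the flow (2) with $4\rho$ in place of $\rho$, so Theorem 1 covers it. Their step size condition implies $4\rho R^2B\le1$, so part (c) covers it too.
- Their estimate of $\|\Delta\|_1$ uses $\|r\|^2=nL$ in place of $\|r\|^2=4nL$. This accounts for the $4$ in (d).

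The factor $2$ cannot be kept. Take $n=1$, $x_1=(1,2)$, $y=1$ and $\alpha=(1,1)$, so that $\Delta=(\delta,4\delta)$ with $\delta=\int_0^\infty r^2\,dt$. With $\theta=\nabla\phi_a(\beta_\infty)$, optimality at scale $a$ means $\theta_2=2\theta_1$. This holds at $a=\alpha_{1\text{-SAM}}$.

As $\rho\to0$, $\delta$ has a positive limit by the proof of Proposition 5. So does $\theta_1$, since $a\to\alpha$ and $2a_1^2\sinh\theta_1+4a_2^2\sinh2\theta_1=1$. By (1), multiplying $a$ by $e^{-c\rho\Delta+O(\rho^2)}$ changes $\theta_2-2\theta_1$ by
$$4c\rho\delta\,(2\tanh2\theta_1-\tanh\theta_1)+O(\rho^2).$$
For $c\neq0$ and small $\rho>0$ this is nonzero, so optimality fails. The coefficient in Theorem 1(b) is therefore the only possible one.
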